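# Metric Regularity with Few Free Coordinates in Semi-Infinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For systems of $p\ge1$ equations and infinitely many inequalities in $n>p$ variables, Henrion and Klatte derived metric regularity from the extended Mangasarian–Fromovitz constraint qualification by restoring feasibility in $p+1$ suitable coordinates. Under this qualification, for $C^1$ data and residuals in the maximum norm, we determine the factor by which such a restriction can increase the modulus of regularity. In the worst case it has the order $\min\{p,\sqrt{p\log(n/p)}\}$. If $k>p$ coordinates may move, the factor is at most of order $\max\{1,\sqrt{p/\log(k/p)}\}$. For $n\ge2^p$, finite linear systems show that this order is sharp and that $2^p$ coordinates are needed to exclude any loss.

**Key Words.** Semi-infinite optimization, Modulus of metric regularity, Epigraph form, Stochastic matrices of low rank, Trace inequality.

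**AMS Classification.** 90C34, 90C31, 52A23.

## 1. Introduction

A constraint system is metrically regular if, near a reference solution and for all small perturbations, any point can be made feasible by a correction whose length is at most a constant times its residual. The infimum of these constants is the modulus of regularity. The definition allows the correction to have any direction.

Robinson [21] characterized the property for finite smooth systems by the Mangasarian–Fromovitz constraint qualification. Henrion and Klatte [15] did so for semi-infinite systems, using the extended qualification (EMFCQ) of Jongen *et al.* [16]. Their proof rests on the epigraph form of [14], in which a correction moves one coordinate for each of the $p$ equations and a single further coordinate for all inequalities together. The exact modulus was later computed by Cánovas *et al.* [6], with no restriction on the corrections.

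Here we ask how close a correction in $p+1$, or more generally $k$, coordinates can come to the exact modulus if the coordinates are chosen in the best possible way. We assume $C^1$ data, EMFCQ, and $1\le p<k\le n$. As in [15], residuals are measured in the maximum norm, and the norm of $\mathbb R^n$ is arbitrary. Up to absolute constants, the worst ratio of the restricted to the exact modulus is

$$\max\Big\{1,\sqrt{\frac{p}{\log(k/p)}}\Big\}\quad\text{if } n\ge2^p,\qquad\quad \min\big\{p,\sqrt{p\log(n/p)}\big\}\quad\text{if } k=p+1$$

(Theorems 1 and 3). Thus $p+1$ coordinates certify regularity, whereas exponentially many may be needed to approach the modulus within a fixed factor. For $n\ge 2^p$, Theorem 2 gives the exact exponential rate.

The closest earlier results come from other fields. The case $k=p+1$ is related to affine decision rules, whose cost is estimated in [3] and [10] under sign conditions on the data, and to the square-root bound of Kadets and Snobar [17], which concerns centrally symmetric sets. The extreme factor $p$ is known as the reciprocal of the compatibility degree of the hypercube; see [4]. For $k\ge2p$, the order $\sqrt{p/\log(k/p)}$ is familiar from the approximation of a cube by polytopes with $k$ vertices. There the lower bound follows from the volume estimates in [2], [7], and [12], and the upper bound from random polytopes [11]. Those lower bounds do not cover our problem, since a $k$-dimensional subspace can cut out a polytope with far more than $k$ vertices. Our main tool is a trace inequality (Lemma 3) which involves dimensions only and remains sharp down to $k=p+1$.

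## 2. Restricted Regularity Results

We study the system

$$h(x,t)=u\qquad\text{and}\qquad g(j,x,t)\ge v(j)\quad(\forall j\in K),\tag{1}$$

where $x\in\mathbb R^n$, $h$ takes values in $\mathbb R^p$ with $1\le p<n$, and $K\subset\mathbb R^s$ is compact. The parameter is $\omega=(t,u,v)\in T\times\mathbb R^p\times C(K,\mathbb R)$, with $T$ a metric space, and $M(\omega)$ is the solution set.

**Assumption 1.** The functions $h$ and $g$ are differentiable in $x$, and $h$, $g$, $D_xh$, $D_xg$ are jointly continuous.

The additional differentiability in $j$ required in [15] is not needed, but it holds in our examples. A norm $\|\cdot\|$ on $\mathbb R^n$ is fixed, and $|\cdot|$ denotes Euclidean length. The letters $c,C$ stand for positive absolute constants which may change from line to line.

Let $\omega^0=(t^0,0,0)$ and $x^0\in M(\omega^0)$. Put

$$A:=D_xh(x^0,t^0),\qquad a_j:=D_xg(j,x^0,t^0),\qquad E:=\{j\in K\mid g(j,x^0,t^0)=0\}.$$

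We always suppose EMFCQ: $A$ is surjective, and some $\xi\in\ker A$ satisfies $a_j\xi>0$ for all $j\in E$. The residual is

$$r(x,\omega):=\max\Big\{\|u-h(x,t)\|_\infty,\ \max_{j\in K}\,(v(j)-g(j,x,t))^+\Big\}.$$

Let $p<k\le n$, and let $\psi$ be a local $C^1$-coordinate system at $x^0$. Denote by $M_{\psi,k}(x,\omega)$ the set of all $x'\in M(\omega)$ in the domain of $\psi$ with $\psi_i(x')=\psi_i(x)$ for $i>k$. The *restricted modulus* $\beta_k$ is the infimum of all $\beta$ such that, for some $\psi$,

$$dist(x,M_{\psi,k}(x,\omega))\le\beta\, r(x,\omega)\qquad\text{for all }(x,\omega)\text{ near }(x^0,\omega^0).\tag{2}$$

Thus $\beta_n$ is the exact modulus. The correction in [15] leaves $n-p-1$ coordinates unchanged, so no constant obtained from it is smaller than $\beta_{p+1}$. Our object is

$$\Gamma(p,k,n):=\sup\ \beta_k/\beta_n,$$

where the supremum extends over all systems (1) satisfying Assumption 1 and EMFCQ.

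The first step is a linearization. For $k=n$ it gives a primal form of the known modulus [6]. Let $Q:=[-1,1]^p$ and $S:=\{-1,1\}^p$. A family $(d_\sigma)_{\sigma\in S}$ in $\mathbb R^n$ is called *admissible* if

$$Ad_\sigma=\sigma\qquad\text{and}\qquad a_jd_\sigma\ge1\qquad(\forall\sigma\in S,\ \forall j\in E).$$

The *rank* of a family of vectors is the dimension of its span.

**Lemma 1.** *The number $\beta_k$ is the infimum of $\max_\sigma\|d_\sigma\|$ over all admissible families of rank at most $k$. In particular, $0<\beta_n\le\beta_k\le\beta_{p+1}<\infty$.*

*Proof.* Suppose (2) holds. Take $x=x^0$, $t=t^0$, $u=\varepsilon\sigma$, and $v\equiv\varepsilon>0$. The residual is $\varepsilon$, so there are points $x_\varepsilon\in M_{\psi,k}(x^0,\omega)$ with $\|x_\varepsilon-x^0\|\le\beta\varepsilon+\varepsilon^2$. Let $d_\sigma$ be a cluster point of $(x_\varepsilon-x^0)/\varepsilon$ as $\varepsilon\downarrow0$. The $d_\sigma$ form an admissible family, have norms at most $\beta$, and lie in the $k$-dimensional space $\{d\mid D\psi_i(x^0)d=0,\ i>k\}$.

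Conversely, let an admissible family with norms at most $\beta$ lie in a $k$-dimensional subspace $L$. Choose a linear $\psi$ with $L=\{d\mid\psi_i(d)=0,\ i>k\}$, and a linear right inverse $R:\mathbb R^p\to L$ of $A$. Let $D$ be the convex hull and $\bar d$ the mean of the $d_\sigma$. Then $A(D)=Q$ and $A\bar d=0$. Fix $\eta>0$.

Given $(x,\omega)$ with $r=r(x,\omega)>0$, select $d\in D$ with $Ad=(u-h(x,t))/r$ and put $x^1:=x+r(d+\eta\bar d)$. As $(x,\omega)\to(x^0,\omega^0)$, we have $h(x^1,t)=u+o(r)$. On a fixed small ball around $0$, the map

$$y\mapsto y+u-h(x^1+Ry,t)$$

is a contraction with constant $1/2$, and it moves $0$ by $o(r)$. Its fixed point yields $x'=x^1+o(r)\in x+L$ with $h(x',t)=u$. Uniformly in $j\in K$,

$$g(j,x',t)=g(j,x,t)+r\,a_j(d+\eta\bar d)+o(r).$$

The indices $j$ with $\min_{d\in D}a_j(d+\eta\bar d)>1+\eta/2$ form an open neighborhood of $E$ in $K$. For these, $g(j,x',t)\ge g(j,x,t)+r\ge v(j)$. The other indices form a compact set on which $g(\cdot,x^0,t^0)>0$, so their inequalities hold by continuity. Hence (2) holds with $(1+2\eta)\beta$.

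Finally, EMFCQ provides an admissible family $R\sigma+\kappa\xi$ of rank at most $p+1$, where $R$ is any linear right inverse of $A$ and $\kappa$ is large. The equations $Ad_\sigma=\sigma$ give $\beta_n>0$. □

Next we remove the constraint functions from the problem. The *mass* of a vector is the sum of its coordinates. For $f\in\mathbb R^S$ let $\operatorname{bar}f:=\sum_\tau f(\tau)\tau$. Given $\lambda\ge1$, a *$\lambda$-kernel* is a family $(P_\sigma)_{\sigma\in S}$ of probability vectors in $\mathbb R^S$ with

$$\operatorname{bar}P_\sigma=\sigma/\lambda\qquad(\forall\sigma\in S).$$

For example, $P_\sigma(\tau)=2^{-p}(1+\sigma\cdot\tau/p)$ defines a $p$-kernel of rank $p+1$, and the point masses form a $1$-kernel. Let $\lambda(p,k)$ be the least $\lambda$ for which a $\lambda$-kernel of rank at most $k$ exists. The minimum is attained by compactness. The examples show that $\lambda(p,k)\le p$, and that $\lambda(p,k)=1$ for $k\ge2^p$.

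**Lemma 2.** *Every system under consideration satisfies $\beta_k\le\lambda(p,k)\beta_n$. Moreover, for each $\varepsilon>0$ there is a finite linear system in $\mathbb R^n$, satisfying EMFCQ at $x^0=0$, with*

$$\beta_n\le(1+\varepsilon)\lambda(p,n)\qquad\text{and}\qquad\beta_k\ge\lambda(p,k)\quad(p<k\le n).$$

*Proof.* If $(d_\sigma)$ is admissible and $(P_\sigma)$ is a $\lambda$-kernel of rank at most $k$, then the vectors $\lambda\sum_\tau P_\sigma(\tau)d_\tau$ form an admissible family of rank at most $k$. Lemma 1 gives the first assertion.

For the second, take a $\lambda(p,n)$-kernel of rank at most $n$, with mean $\bar P$. Replace each $P_\sigma$ by $(1-\eta)P_\sigma+\eta\bar P$, where $\eta>0$ is small. We obtain a $\lambda$-kernel, $\lambda=\lambda(p,n)/(1-\eta)$, whose members have a common support $S'$. Its span is $\mathbb R\bar P\oplus W_0$, where $W_0$ consists of the vectors of mass zero in the span and $\dim W_0\le n-1$.

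Choose a unit vector $\xi\in\mathbb R^n$ and a linear functional $\ell$ of norm one with $\ell(\xi)=1$. Let $J:\mathbb R^n\to\mathbb R^S$ be linear with $J\xi=\bar P$ and $J(\ker\ell)=W_0$. Then $Jx$ has mass $\ell(x)$. After multiplying $J$ on $\ker\ell$ by a large factor, we have $P_\sigma=Jx_\sigma$ with $\|x_\sigma-\xi\|\le\eta$. Define

$$h(x):=\operatorname{bar}(Jx),\qquad g(\tau,x):=\kappa\,(Jx)(\tau)\quad(\tau\in S'),\tag{3}$$

where $\kappa$ is so large that $\kappa P_\sigma\ge1$ on $S'$ for all $\sigma$. We may regard $S'$ as a subset of $\mathbb R$ and extend $g$ polynomially in the index. All inequalities are active at $0$. The family $(\lambda x_\sigma)$ is admissible, and EMFCQ holds with the vector $\xi$. Thus $\beta_n\le\lambda(1+\eta)$, which is at most $(1+\varepsilon)\lambda(p,n)$ for small $\eta$.

Now let $(d_\sigma)$ be any admissible family for (3), of rank at most $k$ and with norms at most $\beta$. The vectors $f_\sigma:=Jd_\sigma$ are nonnegative, satisfy $\operatorname{bar}f_\sigma=\sigma$, and have masses in $[1,\beta]$. Their mean $\bar f$ has positive mass and $\operatorname{bar}\bar f=0$. Adding nonnegative multiples of $\bar f$, we make all masses equal to $\beta$. Division by $\beta$ then gives a $\beta$-kernel of rank at most $k$. Hence $\beta\ge\lambda(p,k)$. □

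To estimate $\lambda(p,k)$ we use three standard facts.

(F1) If a compact set of probability vectors has rank at most $N$, then its coordinatewise maximum has mass at most $N$. Indeed, choose from the set a basis of its span with maximal absolute determinant. By Cramer's rule every member has coefficients in $[-1,1]$, so it is dominated by the sum of the basis vectors.

(F2) A zonotope $\sum_i[0,w_i]\subset\mathbb R^q$ has volume $\sum_{|J|=q}|\det(w_i)_{i\in J}|$.

(F3) After an invertible linear transformation, any finite spanning family in $\mathbb R^q$ has the form $(\gamma_i\theta_i)$ with $\gamma_i\ge0$, $|\theta_i|=1$, and $\sum_i\gamma_i\theta_i\theta_i^{\mathsf T}=\mathrm{Id}$. In particular, $\sum_i\gamma_i=q$. This is due to Lewis [18].

The first part of the next proof adapts Maurey's sampling method [20], the volume bound for eigenvalues in [8], and the treatment of zonotopes in [1].

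**Lemma 3.** *Let $I$ be a finite set, $V\subseteq\mathbb R^I$ a subspace of dimension at most $m$, and $X:\mathbb R^p\to\mathbb R^I$, $Y:\mathbb R^I\to\mathbb R^p$ linear maps. Suppose that the columns $y_i$ of $Y$ belong to $Q$, that $YV=\{0\}$, and that $Xu+V$ contains a probability vector $f(u)$ for each $u\in Q$. Then*

$$|\operatorname{tr}YX|\le C\sqrt{p\log(1+m/p)}.$$

*Proof.* We may assume $\dim V=m$. Since $f(0)\in V$, we have $m\ge1$. Let $\Delta$ be the set of probability vectors in $V$. Then

$$0\le f(u)\le2F(u),\qquad\text{where}\quad F(u):=\tfrac12(f(u)+f(-u))\in\Delta.\tag{4}$$

Put $H:=YX$, and let $\mu_1,\dots,\mu_p$ be its eigenvalues in order of decreasing modulus. Since $Hu=Yf(u)\in Q$ for $u\in Q$, all $|\mu_l|$ are at most $1$.

*Step 1: Eigenvalues.* We show that

$$|\mu_l|\le C\sqrt{\frac{\log(e+m/l)}{l}}.\tag{5}$$

Write $\Lambda:=\log(e+m/l)$. We may suppose $l>\Lambda$. Then $N:=\lceil l/\Lambda\rceil$ satisfies $N\le l$ and $N\le2l/\Lambda$, and

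$$\log\binom{m+N}{N}\le N\big(1+\log(1+\Lambda m/l)\big)\le N(1+\log\Lambda+\Lambda)\le4l.$$

The probability vectors $F^{\otimes N}$, $F\in\Delta$, lie in the $N$th symmetric tensor power of $V$, whose dimension is at most $\binom{m+N}{N}$. For $\mathbf i\in I^N$ put $F^*(\mathbf i):=\max_{F\in\Delta}F_{i_1}\cdots F_{i_N}$. By (F1),

$$\sum_{\mathbf i}F^*(\mathbf i)\le e^{4l}.\tag{6}$$

Let $q\ge l$ be the number of eigenvalues of modulus at least $|\mu_l|$. The corresponding real spectral projection gives a surjection $\Pi:\mathbb R^p\to\mathbb R^q$ and a matrix $H_0$ with $\Pi H=H_0\Pi$ and $|\det H_0|\ge|\mu_l|^q$. We may take the columns of $\Pi$ in the form (F3). By the Cauchy–Schwarz inequality, $Z:=\Pi Q$ lies in the Euclidean ball of radius $\sqrt q$. Since $|\det(\theta_i)_{i\in J}|\le1$, (F2) and the Cauchy–Binet formula give

$$\operatorname{vol}Z\ge2^q\sum_{|J|=q}\Big(\prod_{i\in J}\gamma_i\Big)\big(\det(\theta_i)_{i\in J}\big)^2=2^q.$$

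Each $z\in H_0Z$ has the form $\sum_if_i(u)z_i$ with $u\in Q$ and $z_i:=\Pi y_i\in Z$. Draw $i_1,\dots,i_N$ independently according to $f(u)$, and let $z_{\mathbf i}$ be the mean of $z_{i_1},\dots,z_{i_N}$. The expectation of $|z-z_{\mathbf i}|^2$ is at most $q/N$. Markov's inequality and (4) yield

$$\frac12\le2^N\sum_{\mathbf i:\ |z-z_{\mathbf i}|^2\le2q/N}F^*(\mathbf i).$$

Integrate over $z\in H_0Z$. Using (6) and the bound $(2\pi e/q)^{q/2}$ for the volume of the unit ball, we obtain

$$2^q|\mu_l|^q\le\operatorname{vol}(H_0Z)\le2^{N+1}e^{4l}(4\pi e/N)^{q/2}.$$

As $N\le l\le q$, this gives $|\mu_l|\le C/\sqrt N$, and (5) follows.

For any $l\le q\le p$ we have $\log(e+m/l)\le2\sqrt{q/l}\,\log(e+m/q)$. Summing (5) therefore gives

$$\sum_{l\le q}|\mu_l|\le C\sqrt{q\log(e+m/q)}\qquad(1\le q\le p).\tag{7}$$

With $q=p$, this proves the lemma for $m\ge p$. For $m<p$ we have $p\log(1+m/p)\ge m\log2$, so it remains to prove $|\operatorname{tr}H|\le C\sqrt m$.

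*Step 2: A covering.* We claim that there are at most $6^m$ nonnegative vectors $G^\nu$ of mass $4$ such that every $f(u)$ is dominated by one of them.

Let $d:=\dim\Delta<m$. For $d=0$ the claim is clear from (4). Otherwise we use $d$-dimensional volumes and the averaging argument of [22]. By Fubini's theorem,

$$\int_\Delta\operatorname{vol}\big(\Delta\cap(2F-\Delta)\big)\,dF=2^{-d}(\operatorname{vol}\Delta)^2.$$

Hence, for some $\bar F\in\Delta$, the symmetric convex set $U:=(\Delta-\bar F)\cap(\bar F-\Delta)$ has volume at least $2^{-d}\operatorname{vol}\Delta$. Choose a maximal family of points $F^\nu\in\Delta$ for which the sets $F^\nu+U/2$ are disjoint. These sets lie in a translate of $\frac32\Delta$, so there are at most $6^d$ of them. By maximality, each $F\in\Delta$ satisfies $F-F^\nu\in U\subseteq\bar F-\Delta$ for some $\nu$, whence $F\le F^\nu+\bar F$. By (4), the vectors $G^\nu:=2(F^\nu+\bar F)$ have the required property.

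*Step 3: The characteristic polynomial.* Let $e_q:=\sum_{|J|=q}\det H_{JJ}$ be the sum of the principal minors of order $q\ge1$. We prove

$$|e_q|\le24^m\,5^q/\sqrt{q!}.\tag{8}$$

Choose a matrix $B$ whose columns form a basis of $V$ and whose rows $\gamma_i\theta_i^{\mathsf T}$, $i\in I$, are as in (F3). Let $\Theta$ have the columns $\theta_i$. Let $X_J$ consist of the columns of $X$, and $Y_J$ of the rows of $Y$, with indices in $J$. Then

$$\begin{pmatrix}\Theta\\ Y_J\end{pmatrix}\begin{pmatrix}B&X_J\end{pmatrix}=\begin{pmatrix}\mathrm{Id}&*\\0&H_{JJ}\end{pmatrix}.$$

If $Y_J$ is divided by $\sqrt q$, the columns of the first factor have length at most $\sqrt2$. The Cauchy–Binet formula and Hadamard's inequality thus imply

$$|e_q|\le2^{(m+q)/2}q^{q/2}\sum_{I'\subseteq I,\ |I'|=m+q}v(I'),\qquad v(I'):=\sum_{|J|=q}\big|\det(B\ \ X_J)_{I'}\big|,\tag{9}$$

where the subscript $I'$ selects rows.

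If $B_{I'}$ has rank less than $m$, then $v(I')=0$. Otherwise, consider the $q$-dimensional quotient of $\mathbb R^{I'}$ by the range of $B_{I'}$. Normalize its volume so that the parallelepiped spanned by the classes of $w_1,\dots,w_q$ has volume $|\det(B_{I'}\ w_1\cdots w_q)|$. By (F2), the image of $X(Q)$ in the quotient has volume $2^qv(I')$. Since $Xu$ and $f(u)$ have the same image, this set is covered by the images of the boxes $\prod_{i\in I'}[0,G_i^\nu]$. Applying (F2) to the latter gives

$$2^qv(I')\le\sum_\nu\ \sum_{I''\subseteq I',\ |I''|=q}\Big(\prod_{i\in I''}G_i^\nu\Big)\,|\det B_{I'\setminus I''}|.$$

Now sum over $I'$, using $\sum_iG_i^\nu=4$, $|\det B_{I'\setminus I''}|\le\prod_{i\in I'\setminus I''}\gamma_i$, and $\sum_i\gamma_i=m$. We get

$$2^q\sum_{I'}v(I')\le6^m\,\frac{4^q}{q!}\,\frac{m^m}{m!}.$$

Together with (9), $m^m\le e^mm!$, and $q^q\le e^qq!$, this proves (8).

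*Step 4: The trace.* For complex $z$ with $|z|=\sqrt m$, estimate (8) and the Cauchy–Schwarz inequality give

$$|\det(\mathrm{Id}-zH)|\le24^m\sum_{q\ge0}\frac{(5\sqrt m)^q}{\sqrt{q!}}\le\sqrt2\;24^me^{25m}\le e^{29m}.$$

Put $\zeta_l:=\sqrt m\,\mu_l$ and $\chi(\vartheta):=\sum_l\log|1-\zeta_le^{\mathrm i\vartheta}|$. Then $\chi\le29m$, and $\chi$ has nonnegative mean by Jensen's formula. Hence the mean of $|\chi|$ is at most $58m$. Expansion of the logarithm shows that

$$\frac1\pi\int_0^{2\pi}\log|1-\zeta e^{\mathrm i\vartheta}|\cos\vartheta\,d\vartheta=\begin{cases}-\operatorname{Re}\zeta&\text{if }|\zeta|\le1,\\-\operatorname{Re}(1/\zeta)&\text{if }|\zeta|>1.\end{cases}$$

If $q$ now denotes the number of indices with $|\zeta_l|>1$, it follows that

$$\sqrt m\,\Big|\sum_{l>q}\operatorname{Re}\mu_l\Big|\le116m+q.$$

By (5), $q\le Cm$. By (7), $\sum_{l\le q}|\mu_l|\le C\sqrt{q+m}$. Consequently $|\operatorname{tr}H|\le C\sqrt m$. □

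We can now describe the dependence on the number of free coordinates.

**Theorem 1.** *For $1\le p<k\le n$ and every norm on $\mathbb R^n$,*

$$c\sqrt{\frac{\min\{p,\log(n/p)\}}{\log(k/p)}}\ \le\ \Gamma(p,k,n)\ \le\ C\max\Big\{1,\sqrt{\frac p{\log(k/p)}}\Big\}.$$

*A single finite linear system realizes the lower bound for all $k$. If $n\ge2^p$, then $\Gamma(p,k,n)=\lambda(p,k)$, and the upper bound is sharp up to an absolute constant.*

*Proof.* By Lemma 2, $\lambda(p,k)/\lambda(p,n)\le\Gamma(p,k,n)\le\lambda(p,k)$, and the system constructed there does not depend on $k$. It therefore suffices to show that $\lambda(p,k)$ has the order $\max\{1,\sqrt{p/\log(k/p)}\}$.

Let $W$ be the span of a $\lambda$-kernel of rank at most $k$. The map $Y:=\operatorname{bar}$ sends $W$ onto $\mathbb R^p$, so $V:=W\cap\ker Y$ has dimension at most $k-p$. Choose a linear $X:\mathbb R^p\to W$ with $YX=\mathrm{Id}/\lambda$. Then $P_\sigma\in X\sigma+V$, and convex combinations supply probability vectors in $Xu+V$ for all $u\in Q$. Lemma 3 gives

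$$p/\lambda\le C\sqrt{p\log(k/p)}.$$

Since also $\lambda\ge1$, the lower estimate follows.

For the upper estimate we use two constructions. First let $1\le m\le p$ and $\lambda:=\sqrt8\,p/\sqrt m$. The vectors

$$y_i:=\big(\cos(2\pi il/p-\pi/4)\big)_{l=1}^p\in Q\qquad(i=1,\dots,p)$$

are orthogonal and have squared length $p/2$. Choose probability vectors $f_i^\pm$ with $\operatorname{bar}f_i^\pm=\pm y_i$, and divide $\{1,\dots,p\}$ into $m$ nonempty groups $G$ of size at most $2p/m$. Each $\sigma\in S$ can be written as $\sum_i\alpha_iy_i$ with $\sum_i\alpha_i^2=2$. The numbers $t_G:=\max_{i\in G}|\alpha_i|$ satisfy $\sum_G|G|t_G\le\lambda$. Increase them until equality holds, and set

$$P_\sigma:=\frac1{2\lambda}\sum_G\sum_{i\in G}\big((t_G+\alpha_i)f_i^++(t_G-\alpha_i)f_i^-\big).$$

This is a $\lambda$-kernel. It lies in the span of the $p$ vectors $f_i^+-f_i^-$ and the $m$ vectors $\sum_{i\in G}(f_i^++f_i^-)$. Taking $m=\min\{k-p,p\}$ proves the upper estimate as long as $k/p$ is bounded by an absolute constant.

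For larger $k$ we use vertices of $Q$, as in [9] and [11], and select them by the method of [19]. The $\varepsilon$-net theorem [5], [13] states that, for the uniform distribution on $S$ and $0<\varepsilon\le1$, some set of at most $C(p/\varepsilon)\log(2/\varepsilon)$ points of $S$ meets every closed half-space of probability at least $\varepsilon$. Suppose that a uniformly distributed $\tau\in S$ satisfies

$$\operatorname{Prob}\{\tau\cdot y\ge\|y\|_1/\lambda\}\ge\varepsilon\qquad(\forall y\in\mathbb R^p).\tag{10}$$

Comparing support functions, we see that the convex hull of the net contains $Q/\lambda$. There is then a $\lambda$-kernel supported on the net, so

$$\lambda(p,k)\le\lambda\qquad\text{for}\quad k\ge C(p/\varepsilon)\log(2/\varepsilon).\tag{11}$$

Divide the coordinates into $b\le p$ blocks $G$ of size at most $2p/b$, and let $y_G$ be the part of $y$ in $G$. The symmetric random variable $\sum_{l\in G}\tau_ly_l$ has second moment $|y_G|^2$ and fourth moment at most $3|y_G|^4$. By the Paley–Zygmund inequality it is at least $|y_G|/2$ with probability at least $3/32$. Independence gives (10) with $\lambda=\sqrt{8p/b}$ and $\varepsilon=(3/32)^b$. By (11), $\lambda(p,k)\le\sqrt{8p/b}$ for $k\ge pC_1^b$, where $C_1\ge2$ is absolute. For $k\ge C_1p$, the choice $b=\min\{p,\lfloor\log(k/p)/\log C_1\rfloor\}$ completes the proof. □

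Both ends of the range of $k$ can be described more precisely. For $0\le\rho\le1$ let

$$\Phi(\rho):=\tfrac{1+\rho}2\log(1+\rho)+\tfrac{1-\rho}2\log(1-\rho)=\sup_{\vartheta\ge0}\,(\vartheta\rho-\log\cosh\vartheta).$$

**Theorem 2.** *Let $n\ge2^p$. Then $\Gamma(p,p+1,n)=p$, and $\Gamma(p,k,n)=1$ holds exactly for $k\ge2^p$. For fixed $\lambda>1$, the least $k$ with $\Gamma(p,k,n)\le\lambda$ equals*

$$\exp\big((\Phi(1/\lambda)+o(1))\,p\big)\qquad(p\to\infty).$$

*Proof.* By Theorem 1, $\Gamma(p,k,n)=\lambda(p,k)$. The equality $\lambda(p,p+1)=p$ is the hypercube result recalled in the Introduction, and we include a short argument. Given a $\lambda$-kernel of rank at most $p+1$, the matrix $(P_{-\sigma}(\tau))_{\sigma,\tau}$ has eigenvalue $1$ on the constants and $-1/\lambda$ on the $p$ coordinate functions. Its rank leaves no room for further nonzero eigenvalues. Its trace $1-p/\lambda$ is nonnegative, so $\lambda\ge p$.

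Now take a $\lambda$-kernel of rank at most $k$ and put $P^*(\tau):=\max_\sigma P_\sigma(\tau)$. By Jensen's inequality,

$$e^{\vartheta p/\lambda}\le\sum_\tau P^*(\tau)e^{\vartheta\sigma\cdot\tau}\qquad(\sigma\in S,\ \vartheta\ge0).$$

Averaging over $\sigma$ and using (F1), we get $e^{\vartheta p/\lambda}\le k(\cosh\vartheta)^p$. Thus $k\ge e^{p\Phi(1/\lambda)}$. Since $\Phi$ is increasing and $\Phi(1)=\log2$, both remaining lower bounds follow.

For the converse, fix $\lambda>1$. Let $\rho$ be the least number of the form $2i/p-1$, $i\in\mathbb Z$, with $\rho\ge1/\lambda+1/p$. For large $p$ we have $\rho\le1$, and $\rho\to1/\lambda$. In verifying (10) we may assume $y\ge0$. The event $\sum_l\tau_l=\rho p$ has probability at least $e^{-p\Phi(\rho)}/(p+1)$. Conditionally on it, $\tau\cdot y$ has mean $\rho\|y\|_1$ and never exceeds $\|y\|_1$. It is therefore at least $\|y\|_1/\lambda$ with conditional probability at least $1/p$. Now apply (11) with $\varepsilon=e^{-p\Phi(\rho)}/(p(p+1))$. □

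For $k=p+1$, the case of the epigraph form, duality turns Lemma 3 into an upper bound. This settles the order of the loss in every dimension.

**Theorem 3.** *For $1\le p<n$ and every norm on $\mathbb R^n$,*

$$c\min\big\{p,\sqrt{p\log(n/p)}\big\}\ \le\ \Gamma(p,p+1,n)\ \le\ \min\big\{p,\ C\sqrt{p\log(n/p)}\big\}.$$

*Proof.* The lower bound follows from Theorem 1 and $\log(1+1/p)\le1/p$. The upper bound $p$ follows from Lemma 2.

Let $(d_\sigma)$ be admissible with norms at most $\beta$. Let $\mathcal C\subset\mathbb R^{n+1}$ be the convex cone generated by the vectors $(d_\sigma,1)$, and put $\hat A(d,\kappa):=(Ad,\kappa)$. Denote by $\mathcal F$ the polyhedral cone of linear maps $F:\mathbb R^{p+1}\to\mathbb R^{n+1}$ with $F(\tau,1)\in\mathcal C$ for all $\tau\in S$. For $\lambda\ge1$ consider the equation

$$\hat AF=\begin{pmatrix}\mathrm{Id}/\lambda&0\\0&1\end{pmatrix},\qquad F\in\mathcal F.\tag{12}$$

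If $F$ is a solution, then $F(\sigma,1)=(d'_\sigma,1)$, where $d'_\sigma$ is a convex combination of the $d_\tau$ and $Ad'_\sigma=\sigma/\lambda$. The family $(\lambda d'_\sigma)$ is admissible and has rank at most $p+1$, whence $\beta_{p+1}\le\lambda\beta$. It suffices to show that (12) can be unsolvable only if $\lambda<C\sqrt{p\log(n/p)}$.

Suppose it is unsolvable. Since the cone $\hat A\mathcal F$ is closed, separation gives a matrix

$$N=\begin{pmatrix}N_0&b\\w^{\mathsf T}&\gamma\end{pmatrix}\qquad\text{with}\qquad\operatorname{tr}(N\hat AF)\ge0\quad(\forall F\in\mathcal F),\qquad\frac{\operatorname{tr}N_0}\lambda+\gamma<0.\tag{13}$$

By Farkas' lemma there are linear functionals $\varphi_\tau$, nonnegative on $\mathcal C$, such that $\operatorname{tr}(N\hat AF)=\sum_\tau\varphi_\tau(F(\tau,1))$ for every linear $F$. For the map $\varphi=(\varphi_\tau):\mathbb R^{n+1}\to\mathbb R^S$ this identity means

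$$\operatorname{bar}\varphi(d,\kappa)=N_0Ad+\kappa b,\qquad\sum_\tau\varphi_\tau(d,\kappa)=w\cdot Ad+\kappa\gamma.\tag{14}$$

The vectors $f_\sigma:=\varphi(d_\sigma,1)$ are nonnegative and have mass $w\cdot\sigma+\gamma$. Hence $\|w\|_1\le\gamma$. If $\gamma=0$, all $f_\sigma$ vanish, and (14) gives $N_0=0$, contrary to (13). So we may normalize $\gamma=1$. The mean $\bar f$ of the $f_\sigma$ is then a probability vector, and $b=\operatorname{bar}\bar f\in Q$.

With a linear right inverse $R$ of $A$, define

$$V:=\varphi(\ker A\times\mathbb R),\qquad Xu:=\tfrac12\varphi(Ru,0),$$

and let $Y$ have the columns $(\tau-b)/2\in Q$. Then $\dim V\le n+1-p$ and $\bar f\in V$. By (14),

$$Y\varphi(d,\kappa)=\tfrac12(N_0-bw^{\mathsf T})Ad.$$

Thus $YV=\{0\}$ and $YX=\frac14(N_0-bw^{\mathsf T})$. Moreover, $\frac12f_\sigma+\frac12(1-w\cdot\sigma)\bar f$ is a probability vector in $X\sigma+V$. By convexity the hypotheses of Lemma 3 hold. Using (13) and $|w\cdot b|\le1$, we conclude that

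$$\lambda<-\operatorname{tr}N_0\le1+4|\operatorname{tr}YX|\le1+C\sqrt{p\log\frac{n+1}p}.$$

Since $(n+1)/p\le(n/p)^2$ and $p\log(n/p)\ge\log2$, the proof is complete. □

## 3. Concluding Remarks

By Theorem 3, no choice of epigraph coordinates and no refinement of the estimates in [15] can recover the modulus within an absolute factor. In the Euclidean norm the loss is caused by the interplay of equations and inequalities. If no inequality is active, the minimum-norm solutions of $Ad_\sigma=\sigma$ have rank $p$. If there are no equations, the argument of Lemma 1 shows that one direction suffices. With both kinds of constraints present, $2^p$ directions may be necessary.

The lower bounds persist if $\psi$ is only required to be bi-Lipschitz. Indeed, by Rademacher's theorem such a $\psi$ has an invertible derivative at points $x$ arbitrarily close to $0$. For the linear system (3), the first part of the proof of Lemma 1 applies at any such point, with $u=h(x)+\varepsilon\sigma$ and $v=g(\cdot,x)+\varepsilon$.

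Theorems 1 and 3 also determine the order of $\Gamma(p,k,n)$ when $k-p$ is bounded, or when $\log(n/p)$ is at least a fixed multiple of $p$. For general $k$ and moderate $n$ a gap remains between the bounds of Theorem 1, and we leave this range open.
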